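\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,float,algorithm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\PA}{\mathrm{PA}}
\newcommand{\He}{\mathsf{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\wh}{\widehat}

\begin{document}
\title{\Large\textbf{Testing Directed Acyclic Graphs via Arbitrary Learners:\\ Finite-Sample Validity and Optimal Power}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Existing tests for an edge of a nonlinear directed acyclic graph (DAG) are justified by assuming that the learners behind them are accurate. We show that no such assumption is needed when the additive errors are log-concave with equal entropies, as in the Gaussian equal-variance model. We construct a test that controls the familywise error over all edges in finite samples, for every DAG, all measurable structural functions and every learner. The causal order, the error densities and their common entropy are all unknown. With $d$ nodes, $n$ observations and a learner of excess risk $\delta^2$, the test detects all edges whose squared strength exceeds a constant times $d\{\delta^2+(\log d/n)^{1/2}\}$, and this rate is minimax optimal. If the entropies may differ by $\lambda$, the optimal rate increases by $d\lambda$. If they are unrestricted, no valid test has nontrivial power. For fixed $d$ and $\delta=O(n^{-1/4})$, we characterize the weak edges that a valid test can detect at the rate $n^{-1/2}$, and our test detects all of them at that rate. The results extend to time-dependent data.
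\end{abstract}

\noindent{\bf Key Words:} Additive noise model; Directed acyclic graph; Entropy; Finite-sample inference; Minimax testing.

\section{Introduction}

A directed acyclic graph (DAG) records which variables act directly on which others. In genomics and neuroimaging, such graphs are now fitted by flexible learners such as neural networks, and the scientist needs to know which of the fitted edges to believe. This calls for a test whose error rate is guaranteed even though both the order of the variables and the form of their relations were learned from the data.

Much of the work on DAG inference treats linear Gaussian models with equal error variances, which are identifiable \citep{PB14}; see \citet{JG19}, \citet{LSP20} and \citet{SD23}, and the review of \citet{Ni26}. Our starting point is the paper of \citet{SZL21}, who test an edge of a general additive noise model with time-dependent data. Their size guarantee is asymptotic and has two premises about the learners. A structural learner must order the nodes correctly with probability tending to one, and the errors of two further learners must have a product smaller than the parametric rate. They derive the first premise from a condition on the least squares loss, for which their example is the Gaussian equal-variance model. In their simulations from that model the test kept its size, but the premise held in fewer than half of the replications at ten of the eleven nodes reported. Other work on nonlinear models includes tests for directed trees \citep{JSBP22}, confidence sets for orderings \citep{WKD23}, debiased tests of residual independence \citep{WSMG26}, and edge tests based on diffusion models \citep{CSP26}. Some of these account for an unknown order. To our knowledge, all of them rely on the accuracy of the fitted functions.

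The literature on conditional independence testing explains this reliance. Without restrictions on the regression functions, no valid test of conditional independence has power \citep{SP20}. The usual remedies assume that a conditional law is known \citep{CFJL18}, or that it can be learned quickly \citep{SP20,SXBL21}. An assumption of the second kind can sometimes be refuted from the data, but in general it cannot be confirmed \citep{LMR20}. Additive noise alone does not remove the difficulty; see Proposition \ref{prop:hard}.

In this article, we show that equal variances, which were introduced to identify the graph, do remove it. More generally, let the errors have unknown log-concave densities with a common unknown entropy. Then the data certify how far any fitted network is from the true one, mechanism by mechanism, even if its order is wrong. This gives a test of all edges whose validity needs no condition on the learners, and no smoothness, sparsity, faithfulness or minimum edge strength.

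Methodologically, we replace the true mechanisms by the fitted ones, one at a time, in the fitted order. Each intermediate system is acyclic. Its log-likelihood ratio against the truth is a partial sum of held-out losses, less the losses of the true mechanisms. The latter can be estimated without learning any mechanism, because some node is a root. Consecutive systems differ in a single mechanism, so the partial sums bound the error of every mechanism.

Theoretically, we obtain three results. First, the test controls the familywise error in finite samples. Second, we determine the minimax separation rate of this testing problem in the sample size, the dimension, the risk of the learner and the permitted spread of the entropies, with no logarithmic gap. A greedy search with $O(d^2)$ calls to the learner attains it. Third, a weak edge can be detected at the parametric rate unless it has one explicit form, and in that form no valid test detects it at that rate. With Gaussian errors, every edge that is nonlinear in its source is detectable at the parametric rate.

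Several ingredients come from earlier work. Confidence sets built from an estimate of risk go back to \citet{Li89} and \citet{RV06}. The bound on a Hellinger distance by an empirical likelihood ratio follows \citet{BC91}. Greedy ordering by residual variance or entropy is used by \citet{CDW19}, \citet{GDA20} and \citet{GA21}, whose recovery guarantees assume a gap between right and wrong choices. Our lower bounds hide randomness in the fine structure of a continuous variable, in the spirit of \citet{SP20}. What is new is the certificate for a wrongly ordered network, and the validity and optimality theory that follows from it. The contribution is theoretical: the constants are explicit but conservative, and we report no simulations.

Section \ref{sec:form} sets out the problem and the basic inequality. Section \ref{sec:test} describes the test, and Section \ref{sec:theory} states its guarantees. Extensions and proofs are in the Appendix.

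\section{Problem Formulation}\label{sec:form}

\subsection{DAG model}

Let $X=(X_1,\ldots,X_d)^\top$, with $d\ge2$. For a set $S$ of nodes, $X_S$ denotes the coordinates in $S$, and $X_{-S}$ the others. Let $\PA_j$ be the set of parents of node $j$. We consider the model
\begin{equation}\label{eq:model}
X_j=f_j(X_{\PA_j})+\varepsilon_j,\qquad j=1,\ldots,d,
\end{equation}
under two conditions.
\begin{enumerate}[({A}1)]
\item The graph is acyclic, and each $f_j$ is Borel measurable. The errors are independent, and $\varepsilon_j$ has a log-concave density $q_j$.
\item The entropies $h_j=-\int q_j\log q_j$ satisfy $\max_{j,k}|h_j-h_k|\le\lambda$, for a given $\lambda\ge0$.
\end{enumerate}
Let $\M_\lambda$ be the class of these models, and $\M_\infty$ the class defined by (A1) alone. Only $\lambda$ is known. We write $P$ for the law of $X$, and $p_j(\cdot|x)=q_j\{\cdot-f_j(x_{\PA_j})\}$ for the \emph{kernel} of node $j$. A \emph{causal order} lists every node after its parents.

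\begin{example}[Gaussian errors]
Normal errors with a common unknown variance give a model in $\M_0$. This covers the simulation model of \citet{SZL21}. If the ratios of the variances are at most $K$, we may take $\lambda=(\log K)/2$.
\end{example}

\begin{example}[identically distributed errors]
If the errors share one unknown log-concave law, such as a Laplace, logistic or uniform law, the model is again in $\M_0$.
\end{example}

Condition (A2) depends on the units of measurement, and it is a real restriction. Proposition \ref{prop:hard} and Theorem \ref{thm:lower} show what is lost when it is relaxed.

\subsection{Hypotheses and a certificate for fitted networks}

For $j\ne k$, we test
\[
H_0(j,k):k\notin\PA_j\qquad\text{against}\qquad H_1(j,k):k\in\PA_j .
\]
A test has level $\alpha$ over a class if it rejects with probability at most $\alpha$ under every model of the class that satisfies $H_0(j,k)$.

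\begin{prop}\label{prop:hard}
Let $d\ge3$. If a test based on finitely many i.i.d.\ observations has level $\alpha$ over $\M_\infty$, then it rejects with probability at most $\alpha$ under every model in $\M_\infty$. The same holds for the subclass with Gaussian errors.
\end{prop}

To measure the strength of an edge, let $\He^2(p,q)=\int(\sqrt p-\sqrt q)^2\in[0,2]$ be the squared Hellinger distance. Let $X'$ agree with $X$ outside $\{j,k\}$, with $(X_j',X_k')$ drawn afresh from the conditional law given $X_{-\{j,k\}}$. Define
\begin{equation}\label{eq:tau}
\tau_{jk}^2=\E\,\He^2\{p_j(\cdot|X),p_j(\cdot|X')\}.
\end{equation}
Under $H_0(j,k)$ we have $\tau_{jk}=0$. If the error densities are positive everywhere, then $\tau_{jk}=0$ exactly when $f_j$ is almost everywhere equal to a function free of $x_k$. For normal errors of variance $\sigma^2$,
\[
\tau_{jk}^2=2-2\,\E\exp[-\{f_j(X_{\PA_j})-f_j(X'_{\PA_j})\}^2/(8\sigma^2)].
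\]

A \emph{fitted network} consists of an ordering $\pi=(\pi_1,\ldots,\pi_d)$ and conditional densities $\wh p_j(\cdot|x)$, each depending only on the coordinates that precede $j$ in $\pi$. It need not have additive noise, and $\pi$ need not be a causal order. Let $\wh P$ be its joint law, and let $\wh\tau_{jk}$ be the quantity \eqref{eq:tau} computed from $\wh p_j$ and $\wh P$. For $m=0,\ldots,d$, let the \emph{hybrid} $Q_m$ have density
\[
\prod_{l\le m}\wh p_{\pi_l}(x_{\pi_l}|x)\prod_{l>m}p_{\pi_l}(x_{\pi_l}|x).
\]
This is a probability density, because we can generate the nodes $\pi_1,\ldots,\pi_m$ first and then the remaining nodes in a causal order. We have $Q_0=P$ and $Q_d=\wh P$.

\begin{theorem}\label{thm:hybrid}
For any fitted network, let $r=\max_m\He(P,Q_m)$. Then, for all $j\neq k$,
\[
\E\,\He^2\{p_j(\cdot|X),\wh p_j(\cdot|X)\}\le12r^2,\qquad|\wh\tau_{jk}-\tau_{jk}|\le9r .
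\]
\end{theorem}

The hybrids involve the unknown kernels. However, the Kullback--Leibler divergence of $Q_m$ from $P$ equals
\[
\sum_{l\le m}\big[\E\{-\log\wh p_{\pi_l}(X_{\pi_l}|X)\}-h_{\pi_l}\big],
\]
which involves only the risks of the fitted kernels and the error entropies. The next example shows why the total, $m=d$, is not enough.

\begin{example}[a reversed edge]
Let $X_1=\varepsilon_1$ and $X_2=\theta X_1+\varepsilon_2$, with standard normal errors. Take $\pi=(2,1)$, with the exact marginal and conditional densities. Then $\wh P=P$, although the edge is reversed. The first partial sum is $\log(1+\theta^2)/2$, and it exposes the mistake.
\end{example}

\subsection{Time-dependent observational data}\label{sec:data}

We observe vectors $\mathbb X_{i,t}$ for subjects $i=1,\ldots,N$ at times $t=1,\ldots,T$.
\begin{enumerate}[({B}1)]
\item Different subjects are independent.
\item Each subject's series is stationary with marginal law $P$, and its $\beta$-mixing coefficient at lag $\ell$ is at most $\beta(\ell)$.
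\end{enumerate}
We keep every $\ell$th time point and retain $2n$ vectors, where $n=\lfloor N\lceil T/\ell\rceil/2\rfloor\ge2$. Applying the definition of $\beta(\ell)$ repeatedly shows that their joint law is within total variation distance
\begin{equation}\label{eq:mix}
N(\lceil T/\ell\rceil-1)\beta(\ell)
\end{equation}
of an i.i.d.\ sample. We therefore state all results for $2n$ i.i.d.\ observations. Under (B1) and (B2), every probability changes by at most \eqref{eq:mix}.

With $\ell=T$, this error is zero under any serial dependence. Under geometric mixing, taking $\ell$ to be a large multiple of $\log(NT)$, capped at $T$, makes it negligible and leaves $n$ of order at least $NT/\log(NT)$. Thus either $N$ or $T$ may grow, and $N=1$ is allowed.

\section{Testing Procedure}\label{sec:test}

\subsection{The main algorithm}

We split the sample into a training half and a held-out half, and write $\Pn$ for the average over the latter. A \emph{learner} is any measurable rule that takes the training half, a node $j$ and a set $S\not\ni j$, and returns a conditional density $\wh p_{j,S}(\cdot|x_S)$. A regression method becomes a learner once a normal density is placed around its prediction. Define
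\[
\wh L_{j,S}=-\Pn\log\wh p_{j,S}(X_j|X_S),\qquad\kappa=\log(11d/\alpha),\qquad\eta=\sqrt{\kappa/n}.
\]
We also use a spacing estimator of marginal entropy, of the type introduced by \citet{Va76}. If $Y_{(1)}<\cdots<Y_{(n)}$ are the held-out values of $X_j$, and $\gamma$ is Euler's constant, let
\begin{equation}\label{eq:spacing}
\wh h_j=\gamma+\frac1{n-1}\sum_{t=1}^{n-1}\log\{(n+1)(Y_{(t+1)}-Y_{(t)})\}.
\end{equation}
At a root this estimates $h_j$, and at other nodes it tends to be larger than $h_j$. The smallest $\wh h_j$ therefore estimates the common entropy, although we do not know which node is a root. Algorithm \ref{alg} gives the test.

\begin{algorithm}[H]
\caption{Simultaneous test of all edges at level $\alpha$.}\label{alg}
\begin{enumerate}[Step 1.]
\item Split the sample, and set $S_0=\emptyset$.
\item For $m=1,\ldots,d$, let $\pi_m$ minimize $\wh L_{j,S_{m-1}}$ over $j\notin S_{m-1}$. Set $\wh p_{\pi_m}=\wh p_{\pi_m,S_{m-1}}$ and $S_m=S_{m-1}\cup\{\pi_m\}$.
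\item Compute the entropy floor $\underline h=\min_j\wh h_j-\lambda-9\eta$.
\item Compute the certificate
\[
\wh R=d\eta+\max_{0\le m\le d}\sum_{l\le m}\big(\wh L_{\pi_l,S_{l-1}}-\underline h\big).
\]
\item Reject $H_0(j,k)$ if $\wh\tau_{jk}>9\wh R^{1/2}$.
\item Optionally, reject further hypotheses by the rule of Section \ref{sec:refine}.
\end{enumerate}
\end{algorithm}

Step 2 calls the learner $d(d+1)/2$ times. Each $\wh\tau_{jk}$ is a functional of the fitted network alone. It can be evaluated by simulating from that network and redrawing two coordinates. We treat such functionals as known exactly.

\subsection{Refinement for weak edges}\label{sec:refine}

Step 5 detects edges with strength of order $\wh R^{1/2}$. To reach the order $\wh R$, we use statistics whose bias is quadratic in the error of $\wh P$, and bound that bias by the certificate.

Write $\varphi_j(s|Z)=\E(e^{\ii sX_j}|Z)$, where $\ii^2=-1$. Let $V$ be a set of nodes that contains exactly one of $j$ and $k$. We define a function $D_{jk,V}$ of $w=(s,t,v)$. If $k\in V$, let $Z=X_{V-\{k\}}$ and
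\begin{equation}\label{eq:D1}
D_{jk,V}(w)=\E\big[e^{\ii v^\top Z}\{e^{\ii sX_j}-\varphi_j(s|Z)\}\{e^{\ii tX_k}-\varphi_k(t|Z)\}\big].
\end{equation}
This is a doubly robust measure of the kind used by \citet{SXBL21} and \citet{SZL21}. It vanishes if $X_j$ and $X_k$ are independent given $Z$.

If $j\in V$, let $Z=X_V$, $(s_1,s_2,s_3)=(s,t,-s-t)$, and
\begin{equation}\label{eq:D2}
D_{jk,V}(w)=\cov(e^{\ii v^\top Z},B),\qquad
B=\sum_{a=1}^3e^{\ii s_aX_k}\prod_{b\ne a}\varphi_k(s_b|Z)-2\prod_{a=1}^3\varphi_k(s_a|Z).
\end{equation}
Covariances are taken without complex conjugation. We have $\E(B|Z)=\prod_a\varphi_k(s_a|Z)$, and $s_1+s_2+s_3=0$. Hence \eqref{eq:D2} vanishes if $X_k$ is a function of $Z$ plus an independent error.

The estimator $\wh D_{jk,V}$ replaces $\E$ by $\Pn$, and the conditional characteristic functions by those of $\wh P$. Let $\|\cdot\|$ be the $L^2$ norm for a standard normal vector $w$. Call an ordering \emph{compatible} if every edge found in Step 5 points forward in it. Step 6 rejects $H_0(j,k)$ if
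\[
\|\wh D_{jk,V}\|>130\wh R
\]
for every compatible ordering, where $V$ is the set of nodes that precede the later of $j$ and $k$. This step may examine $2^{d-1}$ sets, and is meant for small $d$.

\section{Finite-Sample Theory}\label{sec:theory}

The size guarantee has no conditions beyond the model.

\begin{theorem}[Size]\label{thm:size}
Fix any $d\ge2$, $n\ge2$, $0<\alpha<1$, any model in $\M_\lambda$ and any learner. With probability at least $1-\alpha$, the following hold for all $j$, $k$ and $V$ simultaneously.
\begin{enumerate}[(a)]
\item $|\wh\tau_{jk}-\tau_{jk}|\le9\wh R^{1/2}$.
\item $\|\wh D_{jk,V}-D_{jk,V}\|\le130\wh R$.
\item Algorithm \ref{alg} rejects no true hypothesis $H_0(j,k)$.
\end{enumerate}
This remains true if the ordering in Step 2 is chosen by any other rule that uses all the data.
\end{theorem}

Part (a) gives simultaneous confidence intervals for all edge strengths. Part (b) gives valid tests of conditional independence for every pair of nodes and every conditioning set. A poor learner increases $\wh R$, and so can only cost power.

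For power we need a condition on the learner. Let $L_j=-\Pn\log p_j(X_j|X)$ be the held-out loss of the true kernel.
\begin{enumerate}[({C}1)]
\item With probability at least $1-\alpha$, $\wh L_{j,S}\le L_j+\delta^2$ for every $j$ and every $S\supseteq\PA_j$ with $j\notin S$.
\end{enumerate}
This says that the learner predicts almost as well as the true kernel when it is given the parents. It does not ask the learner to select variables or to find an order. For example, suppose the learner minimizes the training loss over a class that contains $p_j$. Then (C1) holds if, with probability $1-\alpha$, the empirical and expected losses differ by at most $\delta^2/4$, uniformly over these classes and on both halves. For fixed $d$ and Donsker classes of losses, this gives $\delta^2=O(n^{-1/2})$.

\begin{theorem}[Power]\label{thm:power}
Suppose the model is in $\M_\lambda$, (C1) holds, and $\eta\le1/20$. With probability at least $1-2\alpha$, the conclusions of Theorem \ref{thm:size} hold, $\wh R\le d(2\lambda+\delta^2+19\eta)$, and Step 5 rejects every $H_0(j,k)$ with
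\[
\tau_{jk}^2>324\,d(2\lambda+\delta^2+19\eta).
\]
\end{theorem}

The other edges may be arbitrarily weak, and the fitted order may be wrong with high probability. With a suitable learner, the test is also consistent without any smoothness.

\begin{cor}\label{cor:univ}
Fix $d$, and take $\lambda=0$ and $\alpha=1/n$. There is a learner such that, for every model in $\M_0$ with $\max_j\E X_j^2<\infty$, Step 5 selects exactly the pairs with $\tau_{jk}>0$, with probability tending to one.
\end{cor}

The three terms in Theorem \ref{thm:power} are all necessary, and so is the factor $d$.

\begin{theorem}[Optimality]\label{thm:lower}
For each $0<\alpha<1/2$ there is a constant $c>0$ with the following property. For all $d\ge3$, $n\ge2$, $\lambda\ge0$, $\delta\ge0$ and $j\ne k$, there is a learner such that every test of level $\alpha$ over $\M_\lambda$ has power at most $2\alpha$ at some model that has Gaussian errors of equal variance, satisfies (C1), and has
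\[
\tau_{jk}^2\ge c\min\{1,d(\lambda+\delta^2+\eta)\}.
\]
\end{theorem}

For a fixed small $\alpha$, the minimax rate for the squared strength is therefore
\[
\min\Big\{1,\ d\Big(\lambda+\delta^2+\sqrt{\log d/n}\Big)\Big\}.
\]
In particular, detecting all edges of a small constant strength requires a sample size of order $d^2\log d$, even with a perfect learner.

Theorem \ref{thm:lower} concerns the hardest edges. We now show that most weak edges are much easier to detect. Write $u_l=(q_l'/q_l)(\varepsilon_l)$ for the score of the $l$th error.
\begin{enumerate}[({C}1)]
\setcounter{enumi}{1}
\item The dimension is fixed and $\lambda=0$. The base model $P_0\in\M_0$ has everywhere positive error densities, and all its edges have positive strength. Node $k$ is neither a parent nor a descendant of $j$, and $\E u_j^2<\infty$. The variable $g=g(X_k,X_{\PA_j})$ is square integrable, and is not almost surely a function of $X_{-\{k\}}$.
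\end{enumerate}
Let $P_\theta$ be the model in which $f_j$ is replaced by $f_j+\theta g$, and let $W=\PA_j\cup\PA_k$. Call $g$ \emph{reversible} if $k$ is not an ancestor of $j$ in the base model and, for some functions $a$ and $b$,
\begin{equation}\label{eq:rev}
g=a(X_W)+b(X_W)\,u_k\qquad\text{almost surely under }P_0 .
\end{equation}
For a normal error $\varepsilon_k$, \eqref{eq:rev} means that $g$ is affine in $x_k$.

\begin{theorem}[Local power]\label{thm:local}
Suppose (C2) holds.
\begin{enumerate}[(a)]
\item Suppose $g$ is not reversible. There is a constant $C$, depending on $P_0$ and $g$, with the following property. If $\theta_n\to0$, (C1) holds under $P_{\theta_n}$ with $\delta=\delta_n$, and $\theta_n\ge C(\delta_n^2+\eta)$, then for all large $n$, Algorithm \ref{alg} with Step 6 rejects $H_0(j,k)$ with probability at least $1-2\alpha$ under $P_{\theta_n}$.
\item Suppose $g$ is reversible and $\theta_n=O(n^{-1/2})$. Then every sequence of tests of level $\alpha$ over $\M_0$ has power at most $\alpha+o(1)$ under $P_{\theta_n}$.
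\end{enumerate}
\end{theorem}

The requirement $\delta_n=O(n^{-1/4})$ for parametric power is the analogue of the product rate condition of \citet{SZL21}, although ours concerns all $d$ kernels. Under geometric mixing it gives power at $\theta_n$ of order $\{\log(NT)/(NT)\}^{1/2}$. So within $\M_0$, and for edges that are not reversible, the power rate of that paper is attained with no condition on the estimated order, and with a size that does not depend on the learners. The reversal behind part (b) resembles the time reversal of a diffusion, whose drift involves the score \citep{An82}. We do not claim that the term $\delta_n^2$ in part (a) is sharp at every base model.

\begin{thebibliography}{99}\small
\bibitem[Anderson(1982)]{An82} Anderson, B. D. O. (1982). Reverse-time diffusion equation models. \emph{Stochastic Process. Appl.}, 12, 313--326.
\bibitem[Barron and Cover(1991)]{BC91} Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory}, 37, 1034--1054.
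\bibitem[Boucheron et al.(2013)]{BLM13} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\bibitem[Cand\`es et al.(2018)]{CFJL18} Cand\`es, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. \emph{J. R. Stat. Soc. B}, 80, 551--577.
\bibitem[Chen et al.(2026)]{CSP26} Chen, L., Shen, X. and Pan, W. (2026). Causality-encoded diffusion models for interventional sampling and edge inference. arXiv:2604.21843.
\bibitem[Chen et al.(2019)]{CDW19} Chen, W., Drton, M. and Wang, Y. S. (2019). On causal discovery with an equal-variance assumption. \emph{Biometrika}, 106, 973--980.
\bibitem[Fradelizi et al.(2016)]{FMW16} Fradelizi, M., Madiman, M. and Wang, L. (2016). Optimal concentration of information content for log-concave densities. In \emph{High Dimensional Probability VII}, 45--60.
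\bibitem[Gao and Aragam(2021)]{GA21} Gao, M. and Aragam, B. (2021). Efficient Bayesian network structure learning via local Markov boundary search. \emph{Adv. Neural Inf. Process. Syst.}, 34.
\bibitem[Gao et al.(2020)]{GDA20} Gao, M., Ding, Y. and Aragam, B. (2020). A polynomial-time algorithm for learning nonparametric causal graphs. \emph{Adv. Neural Inf. Process. Syst.}, 33.
\bibitem[Jakobsen et al.(2022)]{JSBP22} Jakobsen, M. E., Shah, R. D., B\"uhlmann, P. and Peters, J. (2022). Structure learning for directed trees. \emph{J. Mach. Learn. Res.}, 23.
\bibitem[Jankov\'a and van de Geer(2019)]{JG19} Jankov\'a, J. and van de Geer, S. (2019). Inference in high-dimensional graphical models. In \emph{Handbook of Graphical Models}. CRC Press.
\bibitem[Lewis and Thompson(1981)]{LT81} Lewis, T. and Thompson, J. W. (1981). Dispersive distributions, and the connection between dispersivity and strong unimodality. \emph{J. Appl. Probab.}, 18, 76--90.
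\bibitem[Li et al.(2020)]{LSP20} Li, C., Shen, X. and Pan, W. (2020). Likelihood ratio tests for a large directed acyclic graph. \emph{J. Amer. Statist. Assoc.}, 115, 1304--1319.
\bibitem[Li(1989)]{Li89} Li, K.-C. (1989). Honest confidence regions for nonparametric regression. \emph{Ann. Statist.}, 17, 1001--1008.
\bibitem[Liu et al.(2020)]{LMR20} Liu, L., Mukherjee, R. and Robins, J. M. (2020). On nearly assumption-free tests of nominal confidence interval coverage for causal parameters estimated by machine learning. \emph{Statist. Sci.}, 35, 518--539.
\bibitem[Ni(2026)]{Ni26} Ni, Y. (2026). Causal discovery beyond conditional independence: identifiability, algorithms, and statistical inference for directed acyclic and cyclic graphs. arXiv:2610.23543.
\bibitem[Peters and B\"uhlmann(2014)]{PB14} Peters, J. and B\"uhlmann, P. (2014). Identifiability of Gaussian structural equation models with equal error variances. \emph{Biometrika}, 101, 219--228.
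\bibitem[Robins and van der Vaart(2006)]{RV06} Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. \emph{Ann. Statist.}, 34, 229--253.
\bibitem[Shah and Peters(2020)]{SP20} Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.}, 48, 1514--1538.
\bibitem[Shi et al.(2021a)]{SXBL21} Shi, C., Xu, T., Bergsma, W. and Li, L. (2021a). Double generative adversarial networks for conditional independence testing. \emph{J. Mach. Learn. Res.}, 22.
\bibitem[Shi et al.(2021b)]{SZL21} Shi, C., Zhou, Y. and Li, L. (2021b). Testing directed acyclic graph via structural, supervised and generative adversarial learning. arXiv:2106.01474.
\bibitem[Strieder and Drton(2023)]{SD23} Strieder, D. and Drton, M. (2023). Confidence in causal inference under structure uncertainty in linear causal models with equal variances. \emph{J. Causal Inference}, 11.
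\bibitem[Vasicek(1976)]{Va76} Vasicek, O. (1976). A test for normality based on sample entropy. \emph{J. R. Stat. Soc. B}, 38, 54--59.
\bibitem[Wang et al.(2023)]{WKD23} Wang, Y. S., Kolar, M. and Drton, M. (2023). Confidence sets for causal orderings. arXiv:2305.14506.
\bibitem[Wornbard et al.(2026)]{WSMG26} Wornbard, J., Shen, Z., Meunier, D. and Gretton, A. (2026). Semiparametrically efficient inference for kernel measures of noise heterogeneity. arXiv:2605.27526.
\end{thebibliography}

\appendix

\section{Extensions}

\subsection{Directed pathways and sets of edges}

On the event of Theorem \ref{thm:size}, every reported edge is a true edge. Any directed pathway formed from reported edges is then a true pathway, and any set that contains a reported edge contains a true edge. All such statements hold simultaneously at level $\alpha$.

\subsection{Hidden confounders}

Suppose $X_j=f_j(X_{\PA_j},U)+\varepsilon_j$, where $U$ is unobserved and independent of the errors, and at least one $f_j$ is constant. Theorem \ref{thm:size} still holds, with $U$ added to the conditioning variables in \eqref{eq:tau} and in the functions $\varphi_j$.

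To see this, regard all laws as laws of $(U,X)$, and let $U$ keep its true law in every hybrid. Under $Q_d$, $U$ is independent of $X$, so the statistics are unchanged. The proofs of Theorems \ref{thm:hybrid} and \ref{thm:size} then apply as written, with the node whose $f_j$ is constant as the root. Such confounding can reduce the power, but it does not affect the size guarantee.

\section{Proofs}

Two auxiliary lemmas used below are stated and proved in Section \ref{sec:aux}.

\subsection{Proof of Proposition \ref{prop:hard}}

Fix a model with law $P$, a root $o$, and a sample size $2n$. Cut the line into $M=2^b$ intervals of equal probability under $X_o$, and let $c(x)$ be the interval containing $x$. Independently for each interval $c$, draw $Y^c$ from the law of $X_{-\{o\}}$ given $c(X_o)=c$. Given these draws, consider the model that keeps the law of $X_o$ and sets
\[
X_l=Y_l^{c(X_o)}+\epsilon\xi_l,\qquad l\ne o,
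\]
with independent standard normal $\xi_l$.

If $o\ne k$, this model satisfies $H_0(j,k)$. If $o=k$, choose $l\notin\{j,k\}$. In the equation for $X_j$, replace $c(X_o)$ by the interval $c$ for which $Y_l^c$ is nearest to $X_l$. The modified model satisfies $H_0(j,k)$. The $Y_l^c$ are almost surely distinct, so the probability that the modification changes the sample tends to zero with $\epsilon$. In either case, the rejection probability under the displayed model, averaged over the draws, is at most $\alpha+o(1)$ as $\epsilon\to0$.

The observations of $X_o$ fall in distinct intervals, except with probability at most $2n^2/M$. The averaged law of the sample is therefore within $2n^2/M$, in total variation, of the i.i.d.\ law in which $Y^{c(X_o)}$ is drawn afresh for each observation. As $\epsilon\to0$, the density of one such observation converges in $L^1$ to $p(x_o)p\{x_{-\{o\}}|c(x_o)\}$. As $b\to\infty$, this converges in $L^1$ to the density of $P$, by martingale convergence and Scheff\'e's lemma. So the rejection probability under $P$ is at most $\alpha$. If $\varepsilon_o$ is Gaussian, all the models used have Gaussian errors. \qed

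\subsection{Proof of Theorem \ref{thm:hybrid}}

For densities $\mu,\nu$ and a function $0\le G\le\sqrt2$, the triangle inequality gives
\begin{equation}\label{eq:change}
\big|\,\|G\|_{L^2(\mu)}-\|G\|_{L^2(\nu)}\big|\le\|G(\sqrt\mu-\sqrt\nu)\|_2\le\sqrt2\,\He(\mu,\nu).
\end{equation}

\noindent\textbf{Step 1}. Let $j=\pi_m$ and $G(x)=\He\{p_j(\cdot|x),\wh p_j(\cdot|x)\}$. List $\pi_1,\ldots,\pi_{m-1}$ first, followed by the other nodes in a causal order. In both $Q_{m-1}$ and $Q_m$, every kernel depends only on earlier nodes of this list. The two systems differ only in the kernel of $j$. Integrating out the nodes after $j$, and then $x_j$, gives
\[
\He(Q_{m-1},Q_m)=\|G\|_{L^2(Q_{m-1})}.
\]
The left side is at most $2r$. By \eqref{eq:change}, $\Delta_j:=\|G\|_{L^2(P)}\le(2+\sqrt2)r$. This proves the first inequality.

\smallskip\noindent\textbf{Step 2}. Let $\mu$ and $\wh\mu$ be the laws of $(X,X')$ under $P$ and $\wh P$. Let $z=x_{-\{j,k\}}$, with marginal densities $p(z)$ and $\wh p(z)$. Let $A(z)$ be the integral of the geometric mean of the two conditional densities of $(X_j,X_k)$ given $z$. Since $A^2\ge2A-1$,
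\[
\tfrac12\He^2(\mu,\wh\mu)=1-\int\sqrt{p\,\wh p}\,A^2\,dz\le2-2\int\sqrt{p\,\wh p}\,A\,dz=\He^2(P,\wh P).
\]
Replacing $p_j$ by $\wh p_j$ in \eqref{eq:tau} changes $\tau_{jk}$ by at most $2\Delta_j$, because $X$ and $X'$ both have law $P$. We then replace $\mu$ by $\wh\mu$ and use \eqref{eq:change}. This yields
\begin{equation}\label{eq:pert}
|\wh\tau_{jk}-\tau_{jk}|\le2\Delta_j+2\He(P,\wh P).
\end{equation}
The right side is at most $(6+2\sqrt2)r\le9r$. \qed

\subsection{Proof of Theorem \ref{thm:size}}

If $\eta>1/20$, then $\wh R>1/10$. In that case (a) and (b) always hold, because $|\wh\tau_{jk}-\tau_{jk}|\le\sqrt2$ and $|\wh D_{jk,V}-D_{jk,V}|\le12$. In Steps 1 to 3 we assume $\eta\le1/20$. We condition on the training half and on any randomization in the learner, so that all the kernels $\wh p_{j,S}$ are fixed.

\smallskip\noindent\textbf{Step 1}. We bound the true losses. Fix a root $o$. Each $X_j$ is the sum of $\varepsilon_j$ and an independent variable, which is constant for $j=o$. By Lemma \ref{lem:ent}, outside an event of probability $9de^{-\kappa}$,
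\[
|L_j-h_j|\le1.5\eta\ \text{ and }\ \wh h_j\ge h_j-7\eta\ \text{ for all }j,\qquad\wh h_o\le h_o+7\eta .
\]
By (A2), $h_j-2\lambda-16\eta\le\underline h\le h_j-2\eta$ for every $j$. Therefore
\begin{equation}\label{eq:floor}
\underline h\le L_j\le\underline h+2\lambda+18\eta\qquad\text{for all }j.
\end{equation}

\noindent\textbf{Step 2}. We bound the distances to the hybrids. Let $Q$ be a fixed law with density $q$, and let $p$ be the density of $P$. Then
\[
\E\exp\Big(\frac n2\,\Pn\log\frac qp\Big)=\{1-\He^2(P,Q)/2\}^n\le\exp\{-n\He^2(P,Q)/2\}.
\]
By Markov's inequality, $\He^2(P,Q)\le\Pn\log(p/q)+2y/n$, except with probability $e^{-y}$.

We apply this to the hybrids with $m\ge1$ of all orderings. There are at most $d\cdot d!\le d^d$ of them. Take $y=\kappa+d\log d$, so that $2y/n\le3d\eta^2\le d\eta$. Outside an event of probability $e^{-\kappa}$, whichever ordering is selected,
\[
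\He^2(P,Q_m)\le\sum_{l\le m}\big(\wh L_{\pi_l,S_{l-1}}-L_{\pi_l}\big)+d\eta\qquad\text{for all }m.
\]
By \eqref{eq:floor}, the right side is at most $\wh R$. Theorem \ref{thm:hybrid} now gives (a). We also obtain $\He^2(P,\wh P)\le\wh R$.

\smallskip\noindent\textbf{Step 3}. We prove (b). Consider i.i.d.\ elements of a Hilbert space with norm at most $b$. The distance between their average and their mean has expectation at most $b/\sqrt n$. By the bounded differences inequality, it exceeds $b(1+\sqrt{2y})/\sqrt n$ with probability at most $e^{-y}$.

Take $y=\kappa+\log(d^22^dd!)\le3d\kappa$. Then $(1+\sqrt{2y})/\sqrt n\le(1+\sqrt{6d})\eta\le2.25d\eta$. The estimator of \eqref{eq:D1} is a single average with $b=4$. The estimator of \eqref{eq:D2} is formed from the averages of $e^{\ii v^\top Z}\wh B$, $\wh B$ and $e^{\ii v^\top Z}$, where $\wh B$ is the fitted version of $B$ and $|\wh B|\le5$. We take a union bound over orderings and over $(j,k,V)$. Outside an event of probability $3e^{-\kappa}$, replacing $\Pn$ by $\E$ changes each $\wh D_{jk,V}$ by at most $15\times2.25d\eta\le34\wh R$ in norm. By Lemma \ref{lem:bias}, the remaining bias is at most $96\wh R$. This proves (b).

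The excluded events have total probability at most $(9d+4)e^{-\kappa}\le\alpha$.

\smallskip\noindent\textbf{Step 4}. We deduce (c). By (a), Step 5 of the algorithm rejects only when $\tau_{jk}>0$. Hence every causal order is compatible. Fix one, and suppose $H_0(j,k)$ holds. If $k$ precedes $j$, then $\PA_j\subseteq V-\{k\}$ and $\varepsilon_j$ is independent of $X_V$, so \eqref{eq:D1} vanishes. If $j$ precedes $k$, then $\PA_k\subseteq V$ and $\varepsilon_k$ is independent of $X_V$, so \eqref{eq:D2} vanishes. By (b), Step 6 does not reject. \qed

\subsection{Proof of Theorem \ref{thm:power} and Corollary \ref{cor:univ}}

We work on the intersection of the event in the preceding proof and the event in (C1). At stage $m$, let $j$ be the first node of a causal order that is not in $S_{m-1}$. Whatever choices were made earlier, $\PA_j\subseteq S_{m-1}$. By the choice of $\pi_m$ and \eqref{eq:floor},
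\[
\wh L_{\pi_m,S_{m-1}}\le\wh L_{j,S_{m-1}}\le L_j+\delta^2\le\underline h+2\lambda+\delta^2+18\eta .
\]
Summing gives the bound on $\wh R$. If $\tau_{jk}>18\wh R^{1/2}$, then $\wh\tau_{jk}>9\wh R^{1/2}$ by Theorem \ref{thm:size}(a). This proves Theorem \ref{thm:power}.

For the corollary, let $c$ be the Cauchy density. For each $(j,S)$, consider the kernels $(1-\epsilon)b(y|x_S)+\epsilon c(y)$. Here $\epsilon\in(0,1)$ is rational, and $b$ is a conditional histogram with finitely many cells, rational endpoints and rational heights. List these kernels as $r_1,r_2,\ldots$, with repetitions if necessary, so that $c/(m+1)\le r_m\le m+1$. The learner returns the minimizer of the training loss among $r_1,\ldots,r_{\lceil\log n\rceil}$.

By Chebyshev's inequality, the empirical losses of these candidates are uniformly within $o_p(1)$ of their expectations, on both halves. Suppose $\PA_j\subseteq S$. The histograms approximate $p_j$ in $L^1$ of the product of Lebesgue measure and the law of $X_S$. So some sequence of them converges to $p_j$ almost everywhere. For fixed $\epsilon$, the corresponding losses are bounded above by the integrable variable $-\log\{\epsilon c(X_j)\}$. The reverse Fatou lemma gives
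\[
\inf_m\E(-\log r_m)\le h_j-\log(1-\epsilon).
\]
Since $\epsilon$ is arbitrary, $\wh L_{j,S}\le L_j+o_p(1)$. The first paragraph now shows that $\wh R=o_p(1)$, and Theorem \ref{thm:size}(a) gives the claim. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

\noindent\textbf{Step 1}. We construct a chain that can be reversed by slightly lowering the error variance. Let $0<s\le1/2$, $m=\lceil d/2\rceil$ and $d'=d-m\ge1$. Label $m$ of the variables $Y_1,\ldots,Y_m$, with $Y_{m-1}=X_k$ and $Y_m=X_j$. Call the other $d'$ nodes \emph{spare}. Put $v_l=(1-s)^{1-l}$ and $\beta_l^2=(v_l-1)/v_{l-1}$. Let $P_1$ be the model with standard normal errors in which the spare nodes are isolated, $Y_1=\varepsilon_1$, and
\[
Y_l=\beta_lY_{l-1}+\varepsilon_l,\qquad l=2,\ldots,m.
\]
Then $Y_l$ has variance $v_l$, and $\beta_m^2\ge1-1/v_m\ge1-e^{-ds/4}$. A Gaussian integral gives
\begin{equation}\label{eq:strength}
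\tau_{jk}^2=2-2(1+\beta_m^2/2)^{-1/2}\ge c_0\min(1,ds),
\end{equation}
for an absolute constant $c_0>0$.

The chain is also Markov in reverse, and $\mathrm{Var}(Y_{l-1}|Y_l)=v_{l-1}/v_l=1-s$. Its law can therefore be generated from $Y_m$ down to $Y_1$ with all error variances equal to $1-s$, provided that $Y_m$ receives an extra independent normal term of variance $v_m-1+s$.

\smallskip\noindent\textbf{Step 2}. We realize extra terms as structural functions. Take a spare root $o$, and cut the line into $M$ intervals of equal probability under $X_o$. A \emph{random step function of variance $a$} takes independent $N(0,a)$ values on these intervals. Suppose independent functions of this kind, evaluated at $X_o$, are added to some of the equations.

The $2n$ observations of $X_o$ fall in distinct intervals, except with probability $2n^2/M$. Hence the law of the sample, averaged over the functions, is within $2n^2/M$ in total variation of the law in which the added terms are fresh independent normal variables.

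In all the null models below, the chain is reversed and the extra term of $Y_m$ is a random step function of $X_o$. Then $\PA_j=\{o\}$, so $H_0(j,k)$ holds. We take $M\to\infty$.

\smallskip\noindent\textbf{Step 3}. We give one construction for each term of the rate.

\smallskip\noindent\textbf{Scenario 3.1}: $\lambda>0$ and $s=\min(\lambda,1/2)$. In the null models, keep the spare nodes standard normal. The entropies differ by $-\log(1-s)/2\le\lambda$, so these models are in $\M_\lambda$. The averaged law of the sample converges to $P_1^{2n}$. Hence the power at $P_1$ is at most $\alpha$. The learner that ignores the data and returns the kernels of $P_1$ whenever $S\supseteq\PA_j$ satisfies (C1) at $P_1$.

\smallskip\noindent\textbf{Scenario 3.2}: $s^2=\min\{\log(1+\alpha^2d')/(2n),1/4\}$. Choose $o$ uniformly among the spare nodes. Give all errors variance $1-s$, and add a random step function of variance $s$ to every other spare node. These null models are in $\M_0$. Their averaged law converges to a law that differs from $P_1^{2n}$ only in that one uniformly chosen spare node has variance $1-s$.

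Under $P_1$, the likelihood ratios of different spare nodes are independent with mean one. Each has second moment $(1-s^2)^{-n}$. So the chi-square divergence from $P_1^{2n}$ is
\[
\{(1-s^2)^{-n}-1\}/d'\le(e^{2ns^2}-1)/d'\le\alpha^2 .
\]
The total variation distance is at most $\alpha/2$, and the power at $P_1$ is at most $2\alpha$. We use the same learner as in Scenario 3.1. Here $s\ge c_1\min(\eta,1)$, with $c_1>0$ depending only on $\alpha$.

\smallskip\noindent\textbf{Scenario 3.3}: $\delta^2\ge2\eta^2$ and $s=\min(\delta^2/4,1/2)$. Give all errors variance $1-s$, under both the null and the alternative. Under the alternative, run the chain forward, and add a random step function of $X_o$ of variance $s$ to each $Y_l$. The two averaged laws have the same limit. Every realized alternative satisfies \eqref{eq:strength}, because $X_o$ is held fixed in \eqref{eq:tau} and all the error variances are equal.

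Let the learner ignore the data. It returns the kernels of $P_1$ on the chain, and the true kernels on the spare nodes. Under a realized alternative, $\E(p_l/\wh p_l)$ at a chain node is an average of $M$ i.i.d.\ variables, one for each interval. By a Gaussian integral, their mean is $1/(1-s)<e^{2s}$. So with probability tending to one over the step functions, $\E(p_l/\wh p_l)\le e^{2s}$ at every node.

For such an alternative, Markov's inequality and a union bound show that all the held-out excess losses are at most $2s+\log(d/\alpha)/n\le\delta^2$, with probability at least $1-\alpha$. This is (C1). The average power is at most $\alpha+o(1)$, so one of these alternatives has power at most $2\alpha$.

\smallskip
Finally, if $\delta^2<2\eta^2$, then $\min(\delta^2,1)\le2\min(\eta,1)$. The largest available value of $s$ is therefore at least a constant times $\min(1,\lambda+\delta^2+\eta)$. The theorem follows from \eqref{eq:strength}. \qed

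\subsection{Proof of Theorem \ref{thm:local}}

We regard $\varepsilon_l=X_l-f_l(X_{\PA_l})$ and $u_l$ as functions of $X$ defined by the base model. Write $\E_\theta$ for expectation under $P_\theta$, and $\psi_l(s)=\E_0e^{\ii s\varepsilon_l}$.

\smallskip\noindent\textbf{Step 1}. We expand the law. Since $\sqrt{q_j}$ has a square integrable derivative, the $L^2$ norm of $\sqrt{q_j}(\cdot-x)-\sqrt{q_j}+x(\sqrt{q_j})'$ is $o(|x|)$ as $x\to0$, and is at most a constant times $|x|$. Under $P_0$, $g$ is independent of $\varepsilon_j$. By dominated convergence,
\begin{equation}\label{eq:dqm}
(dP_\theta/dP_0)^{1/2}=1-\theta gu_j/2+o(\theta)\qquad\text{in }L^2(P_0).
\end{equation}
Hence $\He(P_\theta,P_0)=O(\theta)$, and uniformly over $|G|\le1$,
\begin{equation}\label{eq:expand}
\E_\theta G=\E_0G-\theta\,\E_0(Ggu_j)+o(\theta).
\end{equation}
Inequality \eqref{eq:pert}, with $P_\theta$ as the fitted network, shows that all edge strengths are continuous at $\theta=0$.

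In part (a), we have $\wh R\le d(\delta_n^2+19\eta)\to0$ on the event of Theorem \ref{thm:power}. For large $n$, Step 5 then finds every edge of the base model, and every compatible ordering is a causal order of that model. There are finitely many orderings. By Theorem \ref{thm:size}(b), it suffices to show for each causal order of the base model that
\[
\liminf_{\theta\downarrow0}\|D_{jk,V}(P_\theta)\|/\theta>0 .
\]
Indeed, we can then choose $C$ so that $\|D_{jk,V}(P_{\theta_n})\|>260\wh R$ for large $n$.

By Lemma \ref{lem:bias}, we may use the conditional characteristic functions of $P_0$ in $D_{jk,V}(P_\theta)$, at a cost of $O(\theta^2)$. Also $D_{jk,V}(P_0)=0$. By \eqref{eq:expand}, $D_{jk,V}(P_\theta)/\theta$ converges, uniformly in $w$, to a continuous function $\dot D$. We must show that $\dot D$ is not identically zero.

\smallskip\noindent\textbf{Step 2}. Suppose $k$ precedes $j$. Under $P_0$, $\varepsilon_j$ is independent of $(Z,X_k)$, and $\E_0(e^{\ii s\varepsilon_j}u_j)=-\ii s\psi_j(s)$. Therefore
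\[
\dot D(w)=\ii s\psi_j(s)\,\E_0\big[e^{\ii v^\top Z+\ii tX_k}e^{\ii sf_j(X_{\PA_j})}\{g-\E_0(g|Z)\}\big].
\]
Fix $s\ne0$ with $\psi_j(s)\ne0$. If $\dot D$ vanished for all $(t,v)$, the uniqueness of Fourier transforms would give $g=\E_0(g|Z)$. This contradicts (C2).

\smallskip\noindent\textbf{Step 3}. Suppose $j$ precedes $k$. Then $k$ is not an ancestor of $j$. Under $P_0$, $\varepsilon_k$ is independent of $Z$, and the factors involving $f_k$ cancel in \eqref{eq:D2}. Thus
\[
B=\sum_ae^{\ii s_a\varepsilon_k}\prod_{b\ne a}\psi_k(s_b)-2\prod_a\psi_k(s_a)
\]
is a function of $\varepsilon_k$ alone. The variables $u_j$ and $X_W$ are functions of $Z$, and $g$ is a function of $(\varepsilon_k,X_W)$. By \eqref{eq:expand},
\[
\dot D(w)=-\cov_0(e^{\ii v^\top Z},u_j\Gamma_{s,t}),\qquad\Gamma_{s,t}=\cov_0(B,g|X_W).
\]
Suppose $\dot D\equiv0$. Then $u_j\Gamma_{s,t}$ is almost surely constant. The set $W$ contains neither $j$ nor a descendant of $j$, so $u_j$ is independent of $X_W$. It has mean zero and is not degenerate. Hence $\Gamma_{s,t}=0$ almost surely. By continuity, for almost every value of $X_W$ this holds for all $(s,t)$. Fix such a value, at which $g$ is also conditionally square integrable.

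For $s$ near zero, let $c(s)=\cov_0(e^{\ii s\varepsilon_k},g|X_W)/\psi_k(s)$. The equation $\Gamma_{s,t}=0$ becomes
\[
c(s)+c(t)+c(-s-t)=0 .
\]
The function $c$ is continuous, and $c(0)=0$. So it is odd and additive near zero, and hence linear there. Since $c(-s)=\overline{c(s)}$, we have $c(s)=-\ii bs$ for a real number $b=b(X_W)$. With $a=\E_0(g|X_W)$, this says that $(g-a)q_k$ and $bq_k'$, as functions of $\varepsilon_k$, have the same Fourier transform near zero.

A log-concave density has exponentially bounded tails, so both transforms are analytic in a strip around the real line. They therefore agree everywhere, and \eqref{eq:rev} holds. This is excluded in part (a), which is now proved.

\smallskip\noindent\textbf{Step 4}. Suppose $g$ is reversible. By (C2), $b(X_W)$ is not almost surely zero. Since $g$ is square integrable and $u_k$ is independent of $X_W$, the variables $u_k$, $a(X_W)$ and $b(X_W)$ are all square integrable. Let $P_\theta'$ be the base model with the two structural functions changed to
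\[
f_j+\theta a(X_W)\qquad\text{and}\qquad f_k+\theta b(X_W)u_j .
\]
This system is acyclic: list the ancestors of $j$ and $k$, then $j$, then $k$, then the other nodes. It belongs to $\M_0$ and satisfies $H_0(j,k)$.

We have $(dP_\theta'/dP_0)^{1/2}=\rho_j\rho_k$, with one factor for each changed kernel. As in Step 1, in $L^2(P_0)$,
\[
\rho_j=1-\theta au_j/2+o(\theta),\qquad\rho_k=1-\theta bu_ju_k/2+o(\theta).
\]
Integrating over $\varepsilon_k$ gives
\[
\E_0\{(\rho_j-1)^2(\rho_k-1)^2\}=\E_0\big[(\rho_j-1)^2\,\He^2\{q_k(\cdot-\theta bu_j),q_k\}\big].
\]
This is $o(\theta^2)$, because $(\rho_j-1)^2/\theta^2$ converges in $L^1$, while the Hellinger factor is bounded and tends to zero. So $P_\theta'$ also satisfies \eqref{eq:dqm}, and $\He(P_\theta,P_\theta')=o(\theta)$. When $\theta_n=O(n^{-1/2})$, the total variation distance between the two laws of the sample tends to zero. Part (b) follows. \qed

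\subsection{Two auxiliary lemmas}\label{sec:aux}

\begin{lemma}\label{lem:ent}
Let $\varepsilon$ have a log-concave density $q$ with entropy $h$. Let $\kappa\ge1$ and $\eta=\sqrt{\kappa/n}\le1/20$. Let $\wh h$ be the estimator \eqref{eq:spacing} computed from $n$ i.i.d.\ copies of $A+\varepsilon$, where $A$ is independent of $\varepsilon$.
\begin{enumerate}[(a)]
\item $|{-\Pn\log q(\varepsilon)}-h|\le1.5\eta$, except with probability $2e^{-\kappa}$.
\item If $A$ is constant, then $|\wh h-h|\le7\eta$, except with probability $7e^{-\kappa}$.
\item For any $A$, $\wh h\ge h-7\eta$, except with probability $7e^{-\kappa}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use Bernstein's inequality in the following form \citep[Section 2.4]{BLM13}. If $\log\E e^{b\xi}\le vb^2/\{2(1-|b|)\}$ for $|b|<1$, then an average of $n$ copies of $\xi$ exceeds $\sqrt{2vy/n}+y/n$ with probability at most $e^{-y}$, and the same holds for $-\xi$. By rescaling, we may assume $\sup q=1$.

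\smallskip\noindent\textbf{Step 1}. Part (a) follows from \citet{FMW16}, and we recall the argument. The function $a\log q(x/a)$ is jointly concave in $(a,x)$ for $a>0$. By Pr\'ekopa's theorem, $K(a)=\log(a\int q^a)$ is concave. It has $K(1)=0$ and $K'(1)=1-h$, so $K(a)\le(a-1)(1-h)$. Dividing by $a$ and letting $a\to\infty$ gives $h\le1$. Taking $a=1-b$ gives
\[
\log\E\exp[b\{-\log q(\varepsilon)-h\}]\le-b-\log(1-b).
\]
Bernstein's inequality applies with $v=1$, and $\sqrt2\eta+\eta^2\le1.5\eta$.

\smallskip\noindent\textbf{Step 2}. For (b), take $A=0$, and let $F$ be the distribution function of $\varepsilon$. Put $a_t=-\log q(Y_{(t)})\ge0$. Let $b_t\ge0$ be minus the logarithm of the average of $q$ over $[Y_{(t)},Y_{(t+1)}]$. The uniform spacings can be represented as $F(Y_{(t+1)})-F(Y_{(t)})=E_t/\{(n+1)\bar E\}$, where $E_0,\ldots,E_n$ are independent standard exponential variables with average $\bar E$. Then
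\[
\wh h=\frac1{n-1}\sum_{t=1}^{n-1}(\log E_t+\gamma)-\log\bar E+\frac1{n-1}\sum_{t=1}^{n-1}b_t .
\]
Our assumptions imply $n\ge400$. The variable $\log E_t+\gamma$ has log moment generating function $\sum_{l\ge2}\zeta(l)(-b)^l/l$, so Bernstein's inequality applies with $v=2$. It applies to $E_t-1$ with $v=1$. Except with probability $4e^{-\kappa}$, the first two terms are at most $2.1\eta$ and $1.6\eta$ in absolute value.

On an interval to the left of the mode, $a_{t+1}\le b_t\le a_t$. On an interval to its right, $a_t\le b_t\le a_{t+1}$. On the interval containing it, $0\le b_t\le a_t+a_{t+1}$. Summing gives
\[
\sum_{t=1}^na_t-2\max_ta_t\le\sum_{t=1}^{n-1}b_t\le\sum_{t=1}^na_t .
\]
By Step 1 applied to single observations, $\max_ta_t\le1.5+2(\kappa+\log n)$, except with probability $e^{-\kappa}$. In that case $2\max_ta_t/(n-1)\le1.6\eta$. Together with (a) and $h\le1$, this puts the third term within $3.1\eta$ of $h$. Adding the three bounds proves (b).

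\smallskip\noindent\textbf{Step 3}. For (c), we use the fact that adding $A$ spreads out the quantiles \citep{LT81}. Let $I=q\circ F^{-1}$ on $(0,1)$, with $I(0)=I(1)=0$. This function is concave, because $I'=(\log q)'\circ F^{-1}$ is nonincreasing. Let $G$ be the distribution function of $A+\varepsilon$. By Jensen's inequality, for almost every $y$,
\[
G'(y)=\E I\{F(y-A)\}\le I\{G(y)\}.
\]
For $0<u<u'<1$, a change of variables then gives
\[
G^{-1}(u')-G^{-1}(u)\ge\int_u^{u'}\frac{dw}{I(w)}=F^{-1}(u')-F^{-1}(u).
\]
Generate samples from $G$ and $F$ with the same uniform variables. Every spacing of the first sample is at least the corresponding spacing of the second, so (c) follows from (b).
\end{proof}

\begin{lemma}\label{lem:bias}
Let $P$ and $\widetilde P$ have densities on $\R^d$. Let $D$ be \eqref{eq:D1} or \eqref{eq:D2} under $P$. Let $\widetilde D$ be the same expression, with expectations under $P$ and the conditional characteristic functions $\widetilde\varphi$ of $\widetilde P$. Then $|\widetilde D(w)-D(w)|\le96\He^2(P,\widetilde P)$ for all $w$.
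\end{lemma}

\begin{proof}
Let $\He_Z$ be the Hellinger distance between the two conditional laws of the remaining coordinates given $Z$. Then $|\varphi_l(s|Z)-\widetilde\varphi_l(s|Z)|\le2\He_Z$ for all $l$ and $s$. Consider the law with the $Z$-marginal of $P$ and the conditional law of $\widetilde P$. Its squared distance from $P$ is $\E\He_Z^2$. Its distance from $\widetilde P$ is the distance between the $Z$-marginals, which is at most $\He(P,\widetilde P)$. Hence $\E\He_Z^2\le4\He^2(P,\widetilde P)$.

For \eqref{eq:D1}, the cross terms have conditional mean zero given $Z$. Thus $\widetilde D-D=\E\{e^{\ii v^\top Z}(\varphi_j-\widetilde\varphi_j)(\varphi_k-\widetilde\varphi_k)\}$, whose modulus is at most $4\E\He_Z^2$.

For \eqref{eq:D2}, let $\widetilde B$ be $B$ computed from $\widetilde\varphi_k$. Then $\E(\widetilde B|Z)$ is the first-order Taylor approximation of $\prod_a\varphi_k(s_a|Z)$ around the values $\widetilde\varphi_k(s_a|Z)$. All these values lie in the unit disc, so the remainder is at most $3(2\He_Z)^2$. Therefore $|\widetilde D-D|\le24\E\He_Z^2\le96\He^2(P,\widetilde P)$.
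\end{proof}

\end{document}
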